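# The prediction oracle can be consistent for structure learning in Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lasso tuned for prediction selects the wrong neighborhood in a Gaussian graphical model, and this has been taken to imply that it selects the wrong graph. We show that the implication fails. On every graph with $p$ nodes, bounded degree and no isolated nodes, we construct a well-conditioned Gaussian model in which neighborhood selection, with one shared penalty and the AND rule, recovers the graph with probability tending to one. The sample size $n$ may be any positive power of $p\to\infty$. The penalty may be chosen by the prediction oracle, or by $K$-fold cross-validation over a grid with $K\le p$ and $K=o(n)$.

The construction comes from upper and lower bounds on the number of wrong edges. They hold for bounded-degree, well-conditioned, irrepresentable models with strong edges, no isolated nodes and no outlying variances. For a family of disjoint unions of cliques, the bounds give a sharp boundary between consistency and inconsistency of the oracle. Throughout the larger class, the oracle is inconsistent under the OR rule, under separate penalties, and under equal variances.

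## 1 Introduction

Neighborhood selection estimates a graph by running one Lasso regression per node and combining the results. Meinshausen and Bühlmann [2] showed by example that the penalty that predicts best selects a wrong neighborhood. Lyu, Tai, Kolar and Aragam [1] bounded the probability of a correct neighborhood for general sparse covariances. They concluded that cross-validation (CV) is inconsistent for the graph, and remarked that the rule used to combine the regressions is asymptotically irrelevant.

This paper asks how far such negative results can be pushed at the level of the graph. Must a prediction-tuned estimate contain a constant fraction of false edges? Must it contain even one? Both answers are no.

> *The regressions may make far more false selections than there are true edges, while the selections on which two regressions agree form exactly the true graph.*

For an example, let $X$ consist of $p/2$ independent pairs. Half of the pairs have variances $1$ and correlation $0.5$, and the others have variances $2$ and correlation $0.9$. With $n$ any positive power of $p$, the prediction oracle makes the following numbers of errors, with probability tending to one.

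| Variables | Penalty | Rule | Wrong edges |
|---|---|---|---|
| as given | shared | AND | $0$ |
| as given | one per node | AND | $p^{38/119+o(1)}$ |
| rescaled to unit variance | either | AND | $p^{6/7+o(1)}$ |
| either | either | OR | $\gg p$ |

**Contributions.** All results concern $p\to\infty$ and the class of models defined in Section 4.1.

1. We bound the number of errors of the AND rule by an explicit power of $p$ with exponent less than one. The bound covers the oracle, and CV under conditions on the folds and candidate penalties (Theorem 1).
2. We prove lower bounds for the oracle under both rules (Theorem 2).
3. We show that every bounded-degree graph without isolated nodes carries a model on which the oracle and CV recover it exactly (Corollary 3). Thus the graph-level conclusion of [1] fails for the AND rule.
4. We find the exact error exponent and the boundary of consistency for a family of block models (Corollary 4). We also identify the settings in which inconsistency persists (Corollary 5).

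## 2 Gaussian graphical models and structure learning

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$. Its graph $G$ joins $i\ne j$ when $(\Sigma^{-1})_{ij}\neq0$. Write
$$X_i=\theta_i^\top X+e_i,\qquad(\theta_i)_i=0,$$
where $e_i$ is independent of $(X_j)_{j\ne i}$. The support $S_i$ of $\theta_i$ is the neighborhood of $i$. If $i$ and $j$ are not adjacent, then $e_i$ and $e_j$ are independent.

Our results are expressed through the residual and marginal variances,
$$a_i=\operatorname{Var}(e_i),\qquad b_i=\Sigma_{ii},\qquad \bar a=\max_ia_i,\qquad\bar b=\max_ib_i.$$
The structural Hamming distance $\mathrm{SHD}(\widehat G)$ counts the pairs on which an estimate differs from $G$. The false discovery proportion (FDP) is the fraction of its edges that are not in $G$.

## 3 Related work

The AND and OR rules are due to [2], where they are shown to agree asymptotically for penalties much larger than the prediction-optimal one. Leng, Lin and Wahba [3] proved that prediction tuning is inconsistent for variable selection in orthogonal designs, and [1] treats general Gaussian neighborhoods. Choudhury and Das [4] show that $K$-fold CV is inconsistent for selection in fixed dimension. Su, Bogdan and Candès [5] show that false discoveries are unavoidable under linear sparsity. Chetverikov, Liao and Chernozhukov [6] bound the estimation error and sparsity of the cross-validated Lasso. These selection results concern a single regression.

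For graphs, Lyu, Kolar and Aragam [7] recently proved that approximate CV for the graphical Lasso is inconsistent in fixed dimension. They restore consistency by a second stage of tests, in the spirit of Wasserman and Roeder [8]. Our estimator has no second stage. Chen, Witten and Shojaie [9] observed that in mixed graphical models the two regressions for a pair need not be equally reliable. Our construction exploits an asymmetry of this kind within the Gaussian family.

Measuring selection error by its exponent in $p$ follows work such as [10]. The proofs use the cone argument of [11] and the description of the Lasso residual as a projection [12].

## 4 Main results

### 4.1 Neighborhood selection

Given $n$ independent observations $\mathbf X\in\mathbb R^{n\times p}$, let
$$\widehat\theta_i(\lambda)=\arg\min_{\theta:\,\theta_i=0}\ \frac1{2n}\|\mathbf X_i-\mathbf X\theta\|_2^2+\lambda\|\theta\|_1,\qquad \Delta_i(\lambda)=\widehat\theta_i(\lambda)-\theta_i .$$
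Node $i$ *selects* $j$ if the $j$th entry of $\widehat\theta_i$ is nonzero. The AND estimate $\widehat G^\wedge$ joins two nodes if each selects the other. The OR estimate $\widehat G^\vee$ joins them if at least one does.

A penalty is tuned for a *batch* $\mathcal I$ of nodes. *Nodewise* tuning uses the batches $\{i\}$. *Shared* tuning uses $\mathcal I=[p]$, so that there is a single penalty, as in the graph estimator of [1, Section 5.1]. The **oracle** $\lambda_*$ minimizes the excess prediction error
$$\sum_{i\in\mathcal I}L_i(\lambda),\qquad L_i(\lambda)=\Delta_i(\lambda)^\top\Sigma\,\Delta_i(\lambda),$$
over $\lambda>0$. **CV** minimizes the $K$-fold held-out squared error, summed over $i\in\mathcal I$, and uses the resulting penalty on the full sample. Our statements hold for every minimizer.

Let $q_i$ be the sign vector of $\theta_i$ on $S_i$, and put
$$\gamma_{ij}=\Sigma_{j,S_i}\Sigma_{S_i}^{-1}q_i,\qquad\ell=\sqrt{2\log p/n}.$$
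We consider sequences of models with $p\to\infty$ such that, for a constant $M$:

- **(A1)** The eigenvalues of $\Sigma$ lie in $[1/M,M]$, all degrees lie in $[1,M]$, and the nonzero entries of each $\theta_i$ have absolute value at least $1/M$.
- **(A2)** $|\gamma_{ij}|\le1-1/M$ for all nonadjacent $i\ne j$.
- **(A3)** $n\ge p^{1/M}$.
- **(A4)** Each of $\bar a$ and $\bar b$ is attained, up to $o(1)$, by $p^{1-o(1)}$ nodes.

Assumption (A2) is the irrepresentable, or neighborhood stability, condition of [2]. For CV we also require:

- **(CV)** $K$ divides $n$, $2\le K=o(n)$, and $K\le|\mathcal I|\,p^{o(1)}$. The candidate set is a deterministic set of at most $p^M$ positive values, at least one of which lies in $[\ell\log p,\ \ell\log^2p]$. If $n\ge p^7$, it may instead be all of $(0,\infty)$.

### 4.2 The number of wrong edges

Set $t_i^2=\bar a\bar b$ for shared tuning and $t_i^2=a_i\bar b$ for nodewise tuning. The oracle penalty will turn out to be close to $t_i\ell$. Define
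$$\chi_i=2-\frac{2t_i^2}{a_i(a_i+b_i)},\qquad\chi=\max_i\chi_i .\tag{1}$$
For a nonadjacent pair, put $u_{ij}=t_i(1-|\gamma_{ij}|)$ and
$$J_{ij}=\max_{\substack{\alpha,\beta\ge0\\ \alpha+\beta>0}}\frac{(\alpha u_{ij}+\beta u_{ji})^2}{\alpha^2a_ib_j+2\alpha\beta a_ia_j+\beta^2a_jb_i},\qquad\chi^+=\max\Big\{\chi,\ 1-\min_{ij}J_{ij}\Big\}.\tag{2}$$
The second term in $\chi^+$ accounts for the $O(p)$ pairs for which $\gamma_{ij}$ is not small.

Two lower bounds on $J_{ij}$ will be enough for our applications:
$$J_{ij}\ge\frac{u_{ij}^2}{a_ib_j},\qquad J_{ij}\ge(1-|\gamma_{ij}|)(1-|\gamma_{ji}|)(2-\chi).\tag{3}$$
The first takes $\beta=0$. For the second, take $\alpha=(a_ib_j)^{-1/2}$ and $\beta=(a_jb_i)^{-1/2}$. Then use $(x+y)^2\ge4xy$ and $\sqrt{a_ia_j}+\sqrt{b_ib_j}\le\sqrt{(a_i+b_i)(a_j+b_j)}$.

**Theorem 1.** *Assume (A1)–(A4). Let the penalties be shared or nodewise, and chosen by the oracle or by CV under (CV). For every $\delta>0$, with probability tending to one, $\widehat G^\wedge$ contains $G$ and*
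$$\mathrm{SHD}(\widehat G^\wedge)\le p^{\chi^++\delta}.$$
*Moreover $\chi^+\le1-c$ for some $c=c(M)>0$, so the FDP of $\widehat G^\wedge$ tends to zero in probability. If $\limsup\chi^+<0$, then $\Pr(\widehat G^\wedge=G)\to1$.*

**Theorem 2.** *Assume (A1)–(A4). Let the penalties be shared or nodewise, and chosen by the oracle.*

*(a) $\mathrm{SHD}(\widehat G^\vee)/p\to\infty$ in probability, and the FDP of $\widehat G^\vee$ tends to one in probability.*

*(b) Let $\chi_0=\chi_0(p)$ be bounded below by a positive constant. Suppose that $p^{1-o(1)}$ nodes $j$ satisfy $\chi_j\ge\chi_0-o(1)$ and $\max_l|\Sigma_{jl}|\le b_j+o(1)$. Then for every $\delta>0$, with probability tending to one,*
$$\mathrm{SHD}(\widehat G^\wedge)\ge p^{\chi_0-\delta}.$$

## 5 Application to graphical models

### 5.1 Exact recovery

**Corollary 3.** *Fix $d$. Every sequence of graphs with all degrees in $[1,d]$ is the sequence of graphs of Gaussian models satisfying (A1), (A2) and (A4), with a constant depending only on $d$, for which the following holds. If $n\ge p^{c_0}$ for some fixed $c_0>0$, and the shared penalty is chosen by the oracle or by CV under (CV), then*
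$$\Pr(\widehat G^\wedge=G)\to1 .$$

The next result shows when this happens in block models.

**Corollary 4.** *Let $\Sigma$ be block diagonal, with blocks from a fixed finite list, each used $\Omega(p)$ times. Suppose each block is positive definite, has size at least two and constant diagonal, and has an inverse without zero entries. Assume (A3) and use the oracle, shared or nodewise. Then*
$$\chi<0\ \Rightarrow\ \Pr(\widehat G^\wedge=G)\to1,\qquad\chi>0\ \Rightarrow\ \mathrm{SHD}(\widehat G^\wedge)=p^{\chi+o_P(1)}.$$
*For the shared oracle, $\chi<0$ is the condition*
$$\max_i\,a_i(a_i+b_i)<\Big(\max_ia_i\Big)\Big(\max_ib_i\Big).$$

In the example of Section 1, $(a_i,b_i)$ is $(0.75,1)$ or $(0.38,2)$. Formula (1) gives $\chi=-2/7$, $38/119$ and $6/7$ for the first three rows of the table.

### 5.2 Where inconsistency persists

**Corollary 5.** *Assume (A1)–(A4) and use the oracle.*

*(a) Under nodewise tuning, $\mathrm{SHD}(\widehat G^\wedge)\ge p^c$ with probability tending to one, for some $c=c(M)>0$.*

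*(b) Suppose all $b_i$ are equal, and let $r=\bar a/\bar b$. Under either tuning,*
$$\mathrm{SHD}(\widehat G^\wedge)\ge p^{2r/(1+r)-o_P(1)}.$$
*This exponent is exact if $2(1-\bar\gamma)^2\ge1-r$, where $\bar\gamma$ is the maximum of $|\gamma_{ij}|$ over nonadjacent pairs.*

For instance, let $\Sigma^{-1}$ be proportional to $5I-2\,\mathrm{Adj}$, where $\mathrm{Adj}$ is the adjacency matrix of a cycle. This is the circular autoregression with parameter $1/2$, so $r\to3/5$ and $\bar\gamma\to1/2$. The oracle makes $p^{3/4+o_P(1)}$ errors under the AND rule.

**Remark 6.** Corollary 4 of [1] concerns $n\to\infty$ with $p$ fixed. It is printed with $\neq$, but the accompanying text makes clear that it asserts $\Pr(\widehat G_{\rm CV}=G)<\delta$ for sufficiently sparse graphs.

Our Corollary 3 holds along every sequence $n\ge p^7$, with fixed $K$ and candidate set $(0,\infty)$. Hence, for every sufficiently large fixed $p$, the recovery probability exceeds $1-\delta$ for all admissible $n\ge p^7$. The assertion therefore fails for the AND rule, with the shared CV criterion taken to be the sum of the nodewise criteria. The two rules are also not asymptotically interchangeable, contrary to [1, Remark 5]. Nothing here contradicts the single-neighborhood bound in [1, Theorem 1].

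## 6 Proof overview

Let $\mathbf e_i=\mathbf X_i-\mathbf X\theta_i$, and define
$$W_{ij}=\langle\mathbf e_i,\mathbf X_j\rangle/n\quad(j\ne i).$$
For most nonadjacent pairs, $i$ selects $j$ roughly when $|W_{ij}|>\lambda$. The two scores for such a pair have covariance
$$\operatorname{Cov}(W_{ij},W_{ji})=\frac1n\begin{pmatrix}a_ib_j&a_ia_j\\a_ia_j&a_jb_i\end{pmatrix}.$$
Their correlation stays away from one, because every node has a neighbor.

**The penalty.** Prediction error is driven by the scores of largest variance. The shared oracle raises $\lambda$ until about $p$ of the $p^2$ scores exceed it, which gives $\lambda^2\approx\bar a\bar b\,\ell^2$.

**The false edges.** Consider two nodes with the same variances $(a,b)$. An AND edge essentially requires the average of their two scores to exceed $\lambda$ in absolute value. This average has variance $a(a+b)/(2n)$, and counting pairs gives the exponent (1). Consistency is possible when $\bar a$ and $\bar b$ belong to different nodes. The false selections that determine the penalty then point in one direction only.

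**Interaction between false selections.** Each regression makes many false selections, and these alter the scores of correlated variables. To handle this, we remove $j$ from the regression of $i$. The resulting score of $j$ is a Lipschitz function of a Gaussian vector, with exactly the constant that the calculation above requires. Lemma 10 locates its mean. The lower bound uses a second moment argument, followed by a check that other false selections rarely displace the pairs that it counts.

## 7 Conclusion

Within the class (A1)–(A4), the inconsistency of prediction tuning for one neighborhood does not force a positive false discovery proportion for the graph. It need not force any error at all. The outcome depends on the symmetrization rule, on whether the penalty is shared, and on the scales of the variables.

Our lower bounds are for the oracle only, and leave-one-out CV is not covered. The boundary case $\chi=0$ is open, as is the exact exponent when $\chi^+>\chi$. The bounds are asymptotic and hide subpolynomial factors, so they make no prediction for moderate $p$.

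## Appendix A. Proof of Theorem 1

Constants $c,C>0$ depend only on $M$ and may change from line to line. We fix a small $\varepsilon>0$ and take $p$ large. All $o(1)$ terms are uniform over nodes and pairs. By (A3), $p^{C\varepsilon}\sqrt\ell\to0$ when $\varepsilon$ is small enough.

Write $\gamma_i=(\gamma_{il})_{l\neq i}$ and $\widehat\Sigma=\mathbf X^\top\mathbf X/n$. By (A1),
$$\|\theta_i\|_1+\|\gamma_i\|_2\le C,\qquad b_i-a_i=\theta_i^\top\Sigma\theta_i\ge c,\qquad 1/M\le t_i\le M.$$

We use the following standard facts.

- Almost surely, all the Lasso solutions below are unique and have at most $n$ nonzero entries, for all $\lambda>0$ [13].
- An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathsf E e^{s(f-\mathsf Ef)}\le e^{s^2L^2/2}$ [14, Theorem 5.5].
- A centered Gaussian quadratic form $Y$ satisfies $\Pr(|Y|>Cu\sqrt{\operatorname{Var}Y})\le2e^{-u}$ for $u\ge1$, by the Hanson–Wright inequality [15].
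- The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt n$, with probability at least $1-2e^{-u^2/2}$ [15].

Also, for $Z\sim\mathcal N(0,\sigma^2)$ and $u\ge0$,
$$\mathsf E(|Z|-u)_+^2\le\sigma^2e^{-u^2/(2\sigma^2)},\tag{4}$$
and this is sharp up to polynomial factors in $u/\sigma$.

### A.1 Supporting lemmas

The lemmas are proved in Appendix C. Define the *window* $\Lambda_i=[(1-\varepsilon)t_i\ell,\ p^\varepsilon\ell]$.

**Lemma 7.** *There is an event $\mathcal G$ of probability at least $1-p^{-5}$ on which, for all nodes and batches:*

*(i) All entries of $\widehat\Sigma-\Sigma$, and all $W_{ij}$, are at most $C\ell$ in absolute value.*

*(ii) The set $T_i=S_i\cup\{j\ne i:|W_{ij}|>(1-2\varepsilon)t_i\ell\}$ has at most $p^{7\varepsilon}$ elements.*

*(iii) If $\lambda\ge C_0\ell$, where $C_0=C_0(M)$, then $c\min(\lambda,1)^2\le L_i(\lambda)\le C\lambda^2$.*

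*(iv) If $\lambda\le(1-\varepsilon)t_i\ell$, then $\sum_{i\in\mathcal I}L_i(\lambda)\ge|\mathcal I|p^\varepsilon\ell^2$.*

**Lemma 8.** *On $\mathcal G$, the oracle penalty of every node $i$ lies in $\Lambda_i$. Under (CV), the same holds for all CV penalties simultaneously, with probability tending to one.*

Fix $i$. Let $A$ be either $[p]\setminus\{i\}$, or $[p]\setminus\{i,j\}$ for a non-neighbor $j$. Write $S=S_i$, $N=A\setminus S$, $q=q_i$ and $\gamma=(\gamma_{il})_{l\in A}$, so that $\gamma_S=q$. Put $\pi(u)=q^\top u_S+\|u_N\|_1$ and define
$$U(w,\lambda)=\arg\min_{u\in\mathbb R^A}\Big\{\tfrac12u^\top\Sigma_Au-w^\top u+\lambda\pi(u)\Big\},\qquad g(w,\lambda)=w-\Sigma_AU(w,\lambda).$$
Vectors are padded with zeros when necessary.

By the KKT conditions, $g$ is the projection of $w$ onto $\{g:g_S=\lambda q,\ \|g_N\|_\infty\le\lambda\}$ in the norm $\|v\|_{\Sigma_A^{-1}}=(v^\top\Sigma_A^{-1}v)^{1/2}$. Therefore
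$$|\theta^\top g(w,\lambda)-\theta^\top g(w',\lambda)|\le(\theta^\top\Sigma_A\theta)^{1/2}\,\|w-w'\|_{\Sigma_A^{-1}}\qquad\text{for all }\theta.\tag{5}$$

Let $\Delta_i^A(\lambda)$ be the error of the Lasso that uses only the predictors in $A$.

**Lemma 9.** *On $\mathcal G$, for $\lambda,\lambda'\in\Lambda_i$, this Lasso has signs $q$ on $S$, and*
$$\|\Delta_i^A(\lambda)\|_1\le p^{C\varepsilon}\ell,\qquad\|\Delta_i^A(\lambda)-U(W_{i,A},\lambda')\|_1\le p^{C\varepsilon}\big(\ell^2+|\lambda-\lambda'|\big).$$

**Lemma 10.** *Let $Z$ be a centered Gaussian vector with covariance $\preceq(2M/n)\Sigma_A$, and let $\lambda\ge\ell/(2M)$. Let $\nu$ be deterministic, with $\nu_S=0$, $\|\nu\|_2\le C\lambda$ and $\|(\nu+\lambda\gamma)_N\|_\infty\le(1-c_1)\lambda$ for some $c_1=c_1(M)>0$. Then*
$$\|\mathsf E\,g(Z+\nu,\lambda)-\nu-\lambda\gamma\|_2\le C\lambda p^{-c}.$$

### A.2 The score of a non-edge

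Let $i,j$ be nonadjacent and $A=[p]\setminus\{i,j\}$. By the KKT conditions and uniqueness, $i$ selects $j$ at penalty $\lambda$ if and only if
$$|R_{ij}(\lambda)|>\lambda,\qquad R_{ij}(\lambda)=W_{ij}-(\widehat\Sigma\Delta_i^A(\lambda))_j .$$
Put $\zeta_{ij}=\langle\mathbf e_i,\mathbf e_j\rangle/n$. The vector $\theta_j$ is supported in $A$, and $\Sigma_A\theta_j=\Sigma_{A,j}$. Hence $\theta_j^\top\gamma=\gamma_{ij}$ and
$$\widetilde R_{ij}(\lambda):=W_{ij}-(\Sigma U(W_{i,A},\lambda))_j=\zeta_{ij}+\theta_j^\top g(W_{i,A},\lambda).\tag{6}$$
By Lemma 9, there is a deterministic net of $p^{C\varepsilon}$ points in $\Lambda_i$ with the following property. On $\mathcal G$, each $\lambda\in\Lambda_i$ has a net point $\lambda'$ with
$$|\lambda-\lambda'|+|R_{ij}(\lambda)-\widetilde R_{ij}(\lambda')|=o(\ell).\tag{7}$$

The columns $\mathbf X_A$ are independent of $(\mathbf e_i,\mathbf e_j)$. Let $H$ be the Gram matrix of these two vectors, divided by $n$. Conditionally on them,
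$$(W_{i,A},W_{j,A})\sim\mathcal N\big(0,\ n^{-1}H\otimes\Sigma_A\big).\tag{8}$$
Let $\mathcal H_{ij}$ be the event that $H$ is within $C\ell$ of $\operatorname{diag}(a_i,a_j)$ in each entry. It contains $\mathcal G$.

### A.3 Counting false edges

By Lemmas 8 and 9, all penalties lie in their windows and no true edge is missed, with probability tending to one.

Fix a non-edge $\{i,j\}$ and net points $\lambda\in\Lambda_i$, $\lambda'\in\Lambda_j$. Put
$$f=\widetilde R_{ij}(\lambda)-\zeta_{ij}-\lambda\gamma_{ij},\qquad f'=\widetilde R_{ji}(\lambda')-\zeta_{ij}-\lambda'\gamma_{ji}.$$
Choose maximizers $\alpha,\beta$ in (2), scaled so that the denominator equals one. Suppose that $\mathcal G$ holds and the pair is selected in both directions, at penalties in the windows. By (7), for some net points and signs $\sigma,\sigma'$,
$$Y:=\alpha\sigma(\zeta_{ij}+f)+\beta\sigma'(\zeta_{ij}+f')\ge(1-2\varepsilon)\sqrt{J_{ij}}\,\ell .\tag{9}$$

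Condition on $(\mathbf e_i,\mathbf e_j)$ in $\mathcal H_{ij}$. Lemma 10 with $\nu=0$ shows that $f$ and $f'$ have means $o(\ell)$. By (5) and (8), $\alpha\sigma f+\beta\sigma'f'$ is a Lipschitz function of a standard Gaussian vector, with squared constant at most
$$\frac{1+o(1)}n\big[\alpha^2a_i(b_j-a_j)+\beta^2a_j(b_i-a_i)\big].$$
Since $\mathbf e_i$ and $\mathbf e_j$ are independent, $\mathsf Ee^{s\zeta_{ij}}=(1-s^2a_ia_j/n^2)^{-n/2}$. Adding $(\alpha+\beta)^2a_ia_j$ to the bracket above gives the denominator in (2), which is one. Thus, for $0\le s\le Cn\ell$,
$$\mathsf E\big[e^{sY}\mathbf 1_{\mathcal H_{ij}}\big]\le\exp\Big(\frac{s^2}{2n}+o(\log p)\Big).$$
Taking $s=(1-2\varepsilon)\sqrt{J_{ij}}\,n\ell$ bounds the probability that (9) and $\mathcal H_{ij}$ both occur by $p^{-J_{ij}+C\varepsilon}$. A union bound over signs and net points changes only $C$.

Because $\|\gamma_i\|_2\le C$, at most $Cp/\varepsilon^2$ pairs have $\max(|\gamma_{ij}|,|\gamma_{ji}|)>\varepsilon$. By (3), all other pairs have $J_{ij}\ge2-\chi-C\varepsilon$. The expected number of pairs satisfying (9) and $\mathcal H_{ij}$ for some choice of signs and net points is therefore at most $p^{\chi^++C\varepsilon}$. Markov's inequality, with $C\varepsilon<\delta$, proves the bound on the SHD.

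Finally, $t_i^2\ge a_ib_i$ gives $\chi_i\le2a_i/(a_i+b_i)\le1-c$. Then (3) and (A2) give $J_{ij}\ge c$, so $\chi^+\le1-c$. The FDP statement follows because $G$ has at least $p/2$ edges. ∎

## Appendix B. Proof of Theorem 2

### B.1 Location of the oracle

Take $A=[p]\setminus\{i\}$, $U=U(W_{i,A},\lambda)$ and $\phi_i(\lambda)=U^\top\Sigma_AU$. By Lemma 9, on $\mathcal G$,
$$|L_i(\lambda)-\phi_i(\lambda)|\le p^{C\varepsilon}\ell^3\qquad(\lambda\in\Lambda_i).\tag{10}$$
Put
$$\Gamma=\Sigma_N-\Sigma_{N,S}\Sigma_S^{-1}\Sigma_{S,N},\qquad\xi=W_{i,N}-\Sigma_{N,S}\Sigma_S^{-1}W_{i,S}.$$
The KKT conditions give $(\Sigma_AU)_S=W_{i,S}-\lambda q$ and $\Gamma U_N=\xi+\lambda\gamma_N-\lambda z$, where $z\in\partial\|U_N\|_1$. Consequently
$$\phi_i(\lambda)=\|W_{i,S}-\lambda q\|^2_{\Sigma_S^{-1}}+U_N^\top\Gamma U_N,\qquad\frac{\|U_N\|_2^2}M\le U_N^\top\Gamma U_N\le MF_i(\lambda)^2,\tag{11}$$
where $F_i(\lambda)=\|(|\xi+\lambda\gamma_N|-\lambda)_+\|_2$.

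Fix a batch and write $\operatorname{av}$ for the average over its nodes. Let
$$\omega=\operatorname{av}(q^\top\Sigma_S^{-1}q)\in[c,C],\qquad P^2=\operatorname{av}\|W_{i,S}\|_2^2.$$
For $\lambda_1$ in the window, optimality of $\lambda_*$ and (10)–(11) imply
$$(\lambda_*\sqrt\omega-CP)_+^2\le(\lambda_1\sqrt\omega+CP)^2+M\operatorname{av}F_i(\lambda_1)^2+o(\ell^2).$$
Therefore, on $\mathcal G$,
$$\lambda_*\le\lambda_1+CP+C\operatorname{av}F_i(\lambda_1)^2/\ell+o(\ell).\tag{12}$$

Choose $\lambda_1=(1+\varepsilon)t_i\ell$. Given $\mathbf e_i$ with $\|\mathbf e_i\|^2/n=a_i+o(1)$, each $\xi_l$ is centered Gaussian with variance at most $(t_i^2+o(1))/n$. All but $C/\varepsilon^2$ coordinates have $|\gamma_{il}|\le\varepsilon/2$. By (4), each of these contributes at most $C/(np)$ to $\mathsf EF_i(\lambda_1)^2$. Each remaining coordinate contributes at most $C/n$.

Thus $\operatorname{av}F_i(\lambda_1)^2=o_P(\ell^2)$, and likewise $P=o_P(\ell)$. Since $\varepsilon$ is arbitrary, (12) and Lemma 8 give, uniformly in the choice of batch,
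$$\lambda_*=(t_i+o_P(1))\ell.\tag{13}$$

### B.2 The OR rule

We show that the false coefficients have large $\ell_1$ norm and small $\ell_2$ norm. Compare $\lambda_*$ with $\lambda_1=(1+\varepsilon)t_i\ell$ in (11), this time keeping the term $U_N^\top\Gamma U_N$ at $\lambda_*$. By (13) and Lemma 9, with probability tending to one,
$$\operatorname{av}\|\Delta_{i,N}(\lambda_*)\|_2^2\le C\omega(\lambda_1^2-\lambda_*^2)+o_P(\ell^2)\le C\varepsilon\ell^2.\tag{14}$$

Next, observe that
$$\phi_i(\lambda)=\max_u\{2W_{i,A}^\top u-u^\top\Sigma_Au-2\lambda\pi(u)\}.$$
Let $h=\ell^{3/2}$ and $U'=U(W_{i,A},\lambda_*-h)$. Substituting $U'$ in the maximum at $\lambda_*$ gives $\phi_i(\lambda_*)\ge\phi_i(\lambda_*-h)-2h\pi(U')$. Optimality and (10) now yield
$$\operatorname{av}\pi(U')\ge-p^{C\varepsilon}\ell^3/h=-o(\ell).$$
On the other hand, the KKT equation on $S$ gives
$$\pi(U')=q^\top\Sigma_S^{-1}\big(W_{i,S}-(\lambda_*-h)q\big)-\gamma_N^\top U'_N+\|U'_N\|_1 .$$
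Since $\|\gamma_N\|_\infty\le1$, it follows that $2\operatorname{av}\|U_N'\|_1\ge\lambda_*\omega-o_P(\ell)$. Lemma 9 transfers this to the Lasso, so $\operatorname{av}\|\Delta_{i,N}(\lambda_*)\|_1\ge c\ell$ with probability tending to one.

By (14) and Cauchy–Schwarz, the batch makes at least $c|\mathcal I|/\varepsilon$ false selections with probability tending to one. Under nodewise tuning, Markov's inequality shows that this holds for at least half of the nodes. An OR edge accounts for at most two selections, and $G$ has at most $Mp/2$ edges. Since $\varepsilon$ is arbitrary, part (a) follows.

### B.3 The AND rule

By pigeonholing and bounded degree, the given nodes contain an independent set $I$ of size $p^{1-o(1)}$ on which $(a_i,b_i,t_i)=(a,b,t)+o(1)$ uniformly. Here $a,b,t$ may depend on $p$, and $t^2\ge a\bar b-o(1)$.

Call $\{i,j\}\subset I$ *remote* if $|\Sigma_{lj}\gamma_{il}|\le p^{-1/4}$ for all $l\ne i$, and the same holds with $i$ and $j$ interchanged. For each $i$ we have $\sum_{j,l}\Sigma_{lj}^2\gamma_{il}^2\le C$, so the first condition fails for at most $C\sqrt p$ values of $j$. Hence there are $p^{2-o(1)}$ remote pairs. For a remote pair:

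- $\gamma_{ij}$ and $\Sigma_{S_i,j}$ are $O(p^{-1/4})$;
- $\min(|\Sigma_{lj}|,|\gamma_{il}|)\le p^{-1/8}$ for every $l\ne i$.

Fix a small $\eta>0$, and then choose $\varepsilon$ small relative to $\eta^4$.

**Step 1: many pairs have two large scores.** Put $\boldsymbol\mu_j=\mathbf X\theta_j$ and $x_{ij}=\langle\mathbf e_i,\boldsymbol\mu_j\rangle/n$, so that $W_{ij}=\zeta_{ij}+x_{ij}$. Let
$$z_0=\frac{2at}{a+b},\qquad x_0=\frac{(b-a)t}{a+b},\qquad z_0+x_0=t.$$
Define $\mathcal D_{ij}$ as the event
$$\zeta_{ij}/\ell\in[z_0+\eta,z_0+2\eta],\qquad x_{ij}/\ell,\ x_{ji}/\ell\in[x_0,x_0+\eta].$$
On it, $W_{ij}$ and $W_{ji}$ lie in $[(t+\eta)\ell,(t+3\eta)\ell]$. Set
$$J=\frac{(z_0+\eta)^2}{a^2}+\frac{2x_0^2}{a(b-a)}=\frac{2t^2}{a(a+b)}+O(\eta)\le2-\chi_0+C\eta,$$
so that $J<2-\chi_0/2$ for small $\eta$.

Let $\mathcal F$ be generated by the columns outside $I$. The $\boldsymbol\mu_i$, $i\in I$, are $\mathcal F$-measurable. The $\mathbf e_i$, $i\in I$, are independent of each other and of $\mathcal F$. Work on the $\mathcal F$-event, of probability at least $1-p^{-9}$, on which $\|\boldsymbol\mu_i\|^2/n=b_i-a_i+O(\ell)$ for all $i\in I$.

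Let $\mathcal B_i$ be the event that the normalized Gram matrix of $(\mathbf e_i,\boldsymbol\mu_i)$ is within $C\ell$ of $\operatorname{diag}(a_i,b_i-a_i)$. For large $C$, its conditional failure probability is at most $p^{-10}$. Put $\mathcal A_{ij}=\mathcal D_{ij}\cap\mathcal B_i\cap\mathcal B_j$.

Given $\mathcal F$, the variable $x_{ij}$ is centered Gaussian with variance $(a(b-a)+o(1))/n$. Given also $\mathbf e_i$ in $\mathcal B_i$, the pair $(\zeta_{ij},x_{ji})$ is centered Gaussian with covariance $(\operatorname{diag}(a^2,a(b-a))+o(1))/n$. Integrating these densities gives
$$\Pr(\mathcal A_{ij}\mid\mathcal F)=p^{-J+o(1)},\qquad\Pr(\mathcal D_{ij})\le p^{-J+o(1)}.\tag{15}$$

Let $\mathcal N$ count the remote pairs for which $\mathcal A_{ij}$ occurs. Events for disjoint pairs are independent given $\mathcal F$. For overlapping pairs, $\mathcal A_{ik}$ requires $\mathcal B_i$ and $\langle\mathbf e_k,\mathbf X_i\rangle/n\ge(t+\eta)\ell$. Thus
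$$\Pr(\mathcal A_{ik}\mid\mathcal F,\mathbf e_i,\mathbf e_j)\le p^{-(t+\eta)^2/(ab)+o(1)}\le1/p .$$
It follows that $\operatorname{Var}(\mathcal N\mid\mathcal F)\le3\,\mathsf E(\mathcal N\mid\mathcal F)$. By Chebyshev's inequality, $\mathcal N\ge p^{2-J-o(1)}$ with probability tending to one.

**Step 2: other selections rarely displace such a pair.** Fix a remote pair and take $A=[p]\setminus\{i,j\}$. Condition now only on $(\mathbf e_i,\mathbf e_j,x_{ij},x_{ji})$, with values in $\mathcal D_{ij}\cap\mathcal H_{ij}$. This event contains $\mathcal A_{ij}$, after enlarging the constant in $\mathcal H_{ij}$.

We have $x_{ij}=\theta_j^\top W_{i,A}$, $x_{ji}=\theta_i^\top W_{j,A}$ and $H_{12}=O(\ell)$. Gaussian conditioning in (8) shows that $W_{i,A}$ has covariance $\preceq(H_{11}/n)\Sigma_A$. Its mean is $x_{ij}\Sigma_{A,j}/(b_j-a_j)$, up to a vector of norm $O(\ell^2)$.

Let $\nu$ be this leading term, with its entries in $S_i$ set to zero. By remoteness, the mean differs from $\nu$ by $o(\ell)$ in Euclidean norm. The hypothesis on $\Sigma_{jl}$ gives
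$$\|\nu\|_2\le C\ell,\qquad\|\nu\|_\infty\le\Big(\frac{tb}{a+b}+C\eta\Big)\ell\le(1-c)t\ell .$$
Remoteness and (A2) then give $\|(\nu+\lambda\gamma)_N\|_\infty\le(1-c)\lambda$ throughout $\Lambda_i$.

Lemma 10, together with (5) and (6), shows that $\widetilde R_{ij}(\lambda)$ has conditional mean
$$\zeta_{ij}+\theta_j^\top\nu+\lambda\gamma_{ij}+o(\ell)=W_{ij}+o(\ell).$$
By Gaussian concentration, it falls below $W_{ij}-\eta^2\ell$ with probability at most $p^{-c\eta^4}$. Take a union bound over the net and apply (7). Outside an event of conditional probability $p^{-c\eta^4}$, on $\mathcal G$,
$$R_{ij}(\lambda)\ge(t+\eta-2\eta^2)\ell>(t+3\eta/4)\ell\qquad\text{for all }\lambda\in\Lambda_i .\tag{16}$$
Hence $i$ selects $j$, provided that its penalty is at most $(t+3\eta/4)\ell$.

**Step 3: the oracle does not raise the penalty enough to remove the pair.** For shared tuning this follows from (13).

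For nodewise tuning, apply (12) with $\lambda_1=(t+\eta/2)\ell$, under the conditioning of Step 2. First, $\|W_{i,S}\|_2\le\eta^2\ell$ except with probability $p^{-c\eta^4}$. On that event, coordinate $j$ contributes at most $(4\eta\ell)^2$ to $F_i(\lambda_1)^2$.

The other coordinates of $\xi+\lambda_1\gamma_N$ have variances at most $(t^2+o(1))/n$ and means at most $\lambda_1$ in absolute value. All but $C/\eta^2$ of these means are at most $\eta\ell/4$ in absolute value. By (4), the total expected contribution of these coordinates to $F_i(\lambda_1)^2$ is $O(1/n)=o(\ell^2)$. By Gaussian concentration, their contribution is at most $\eta^2\ell^2$ except with probability $p^{-c\eta^2}$. Now (12) gives, on $\mathcal G$,
$$\lambda_*\le(t+\eta/2+C\eta^2)\ell\le(t+3\eta/4)\ell .$$

Apply Steps 2 and 3 in both directions. By (15), the expected number of pairs that are counted in $\mathcal N$ and suffer one of the conditional failures is at most $p^{2-J-c\eta^4+o(1)}$. By Markov's inequality, at least $\mathcal N/2$ of the counted pairs are false AND edges, with probability tending to one. Since $2-J\ge\chi_0-C\eta$, part (b) follows. ∎

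## Appendix C. Omitted proofs

### C.1 Proof of Lemma 7

**(i)** The bound on $\widehat\Sigma-\Sigma$ follows from Bernstein's inequality. The bound on $W_{ij}$ follows from it and $\|\theta_i\|_1\le C$.

We also include in $\mathcal G$ the event that every principal submatrix of $\widehat\Sigma$ of order at most $2n$ has norm at most $C\log p$. This follows from the singular value bound and a union bound over at most $p^{2n}$ index sets.

**(ii)** Let $D_i(\tau)=\|(|W_{i,\cdot}|-\tau\ell)_+\|_2$. Condition on $\mathbf e_i$ with $\|\mathbf e_i\|^2/n=a_i+O(\ell)$. Then $W_{i,\cdot}$ is Gaussian, with coordinate variances $(a_ib_j+o(1))/n$ and covariance norm at most $C/n$. Thus $D_i(\tau)$ is within $C\ell$ of $(\mathsf ED_i(\tau)^2)^{1/2}$, except with probability $p^{-10}$.

By (4) and $t_i^2\ge a_i\bar b$, we have $\mathsf ED_i((1-3\varepsilon)t_i)^2\le p^{6\varepsilon}\ell^2$. Each element of $T_i\setminus S_i$ contributes at least $(\varepsilon t_i\ell)^2$ to $D_i((1-3\varepsilon)t_i)^2$. This proves (ii).

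**(iii)** The KKT conditions read
$$(\widehat\Sigma\Delta_i)_j=W_{ij}-\lambda z_j\quad(j\neq i),\qquad z\in\partial\|\widehat\theta_i\|_1 .\tag{17}$$
Choose $C_0$ so that $|W_{ij}|\le\lambda/2$. Then
$$\Delta_i^\top\widehat\Sigma\Delta_i\le\tfrac32\lambda\|\Delta_{i,S}\|_1-\tfrac12\lambda\|\Delta_{i,N}\|_1.$$
Hence $\|\Delta_i\|_1\le C\|\Delta_i\|_2$. By (i), the left side is at least $c\|\Delta_i\|_2^2$, so $\|\Delta_i\|_2\le C\lambda$.

If $\|\Delta_i\|_2<1/M$, every true neighbor is selected. Applying (17) at one of them gives $\lambda\le\lambda/2+C\|\Delta_i\|_2$. This proves the lower bound.

**(iv)** By (A4), at least $|\mathcal I|p^{-o(1)}$ nodes of the batch have $a_i\bar b=t_i^2-o(1)$. For such a node, $p^{1-o(1)}$ coordinates of $W_{i,\cdot}$ have variance $(t_i^2-o(1))/n$. Sharpness of (4) gives
$$\mathsf ED_i((1-\varepsilon)t_i)^2\ge p^{2\varepsilon-\varepsilon^2-o(1)}\ell^2.$$
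By the concentration in (ii), $D_i((1-\varepsilon)t_i)^2\ge p^{3\varepsilon/2}\ell^2$ except with probability $p^{-10}$.

The union of $T_i$ and the support of $\Delta_i$ has at most $2n$ elements. Therefore (17) gives, for all $\lambda\le(1-\varepsilon)t_i\ell$,
$$D_i((1-\varepsilon)t_i)\le\|(\widehat\Sigma\Delta_i)_{T_i}\|_2\le C\log p\,\|\Delta_i\|_2 .$$
Summing the squares over these nodes proves (iv). ∎

### C.2 Proof of Lemma 8

Outside the window, Lemma 7 bounds the batch loss below by $|\mathcal I|p^\varepsilon\ell^2$. At $C_0\ell$ the loss is at most $C|\mathcal I|\ell^2$. This proves the claim for the oracle.

For CV, apply Lemma 7 to all $K$ training samples. Their values of $\ell$ lie in $[\ell,\sqrt2\ell]$. Thus, in every fold, the batch loss $L$ of the training fit satisfies

- $L\ge|\mathcal I|p^\varepsilon\ell^2$ outside the window;
- $L\le|\mathcal I|p^{o(1)}\ell^2$ at any $\lambda^\circ\in[\ell\log p,\ell\log^2p]$.

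Fix a fold, of size $m=n/K\to\infty$, and condition on its training sample. Up to a term independent of $\lambda$, the validation error is $Q-2B$, where
$$Q=\frac1m\sum_{x}\sum_{i\in\mathcal I}(\Delta_i^\top x)^2,\qquad B=\frac1m\sum_x\sum_{i\in\mathcal I}e_i(x)\,\Delta_i^\top x,$$
and $x$ ranges over the held-out rows.

The quadratic form $B$ is centered, since the $i$th entry of $\Delta_i$ is zero. The linear map $x\mapsto(e_i(x))_i$ has norm at most $M^2$, so $\operatorname{Var}B\le CL/m$.

The ratio $Q/L$ is a convex combination of chi-squared variables with $m$ degrees of freedom, each divided by $m$. Jensen's inequality for the Laplace transform gives $\Pr(Q\le uL)\le(eu)^{m/2}$. Hence, for each fixed $\lambda$, except with probability $p^{-M-30}$,
$$p^{-\varepsilon/4}L\le Q\le CL\log p,\qquad|B|\le C\log p\,\sqrt{L/m}.$$
Take a union bound over folds, batches and candidates. By (CV), $1/m\le|\mathcal I|p^{o(1)}\ell^2$. In every fold, therefore, $Q-2B\ge|\mathcal I|p^{\varepsilon/2}\ell^2$ outside the window, while $Q-2B\le|\mathcal I|p^{o(1)}\ell^2$ at $\lambda^\circ$. This proves the claim for a finite candidate set.

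Now let $n\ge p^7$ and allow all $\lambda>0$. With probability tending to one, all training and validation Gram matrices have eigenvalues in $[c,C]$, and all validation scores are at most $C\sqrt{\log p/m}$. Then $Q\ge cL$ and $|B|\le p^2\ell\sqrt L$ for every $\lambda$.

For $\lambda\ge p^3\ell$, Lemma 7(iii) gives $L\ge cp^6\ell^2$, which excludes these penalties. On $(0,p^3\ell]$, strong convexity makes each $\Delta_i$ a $C\sqrt p$-Lipschitz function of $\lambda$, with norm at most $p^4\ell$. Thus $Q-2B$ is $p^6\ell$-Lipschitz. Applying the preceding argument to a net of mesh $p^{-6}\ell$ outside the window completes the proof. ∎

### C.3 Proof of Lemma 9

Both $v=\Delta_i^A(\lambda)$ and $v=U(W_{i,A},\lambda)$ satisfy $\Sigma'v=W_{i,A}-\lambda z$, with $\Sigma'=\widehat\Sigma_A$ and $\Sigma'=\Sigma_A$ respectively. In both cases $\|z\|_\infty\le1$ and $z_lv_l=|v_l|$ on $N$. Off $T_i$ we have $|W_{il}|\le(1-\varepsilon)\lambda$. Therefore
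$$v^\top\Sigma'v\le C\lambda\|v_{T_i}\|_1-\varepsilon\lambda\|v_{T_i^c}\|_1 .$$
Lemma 7(ii) gives $\|v\|_1\le p^{C\varepsilon}\|v\|_2$. Lemma 7(i) then gives $v^\top\Sigma'v\ge c\|v\|_2^2$, and hence $\|v\|_1\le p^{C\varepsilon}\ell$.

In particular, the Lasso has signs $q$ on $S$. Its KKT conditions now say that $\Delta_i^A(\lambda)=U(w,\lambda)$, where
$$w=W_{i,A}-(\widehat\Sigma_A-\Sigma_A)\Delta_i^A(\lambda),\qquad\|w-W_{i,A}\|_\infty\le p^{C\varepsilon}\ell^2 .$$
For either vector $v$, a nonzero coordinate $l\notin T_i$ has $|(\Sigma_Av)_l|\ge\varepsilon\lambda/2$. So $v$ has at most $p^{C\varepsilon}$ nonzero coordinates.

Finally, let $v=U(w,\lambda)$ and $v'=U(W_{i,A},\lambda')$. Monotonicity of $\partial\pi$ gives
$$(v-v')^\top\Sigma_A(v-v')\le\|v-v'\|_1\big(\|w-W_{i,A}\|_\infty+|\lambda-\lambda'|\big).$$
Sparsity gives $\|v-v'\|_1\le p^{C\varepsilon}\|v-v'\|_2$, and the result follows. ∎

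### C.4 Proof of Lemma 10

Define
$$V(w)=\arg\min_v\Big\{\tfrac12v^\top\Sigma_Av-w^\top v+\lambda\|v_N\|_1\Big\},\qquad g_0(w)=w-\Sigma_AV(w).$$
The map $V$ is odd and Lipschitz. The map $g_0$ is the projection onto $\{g:g_S=0,\ \|g_N\|_\infty\le\lambda\}$, so it satisfies (5).

Let $h$ equal $\nu+\lambda\gamma$ on $N$ and zero on $S$. The substitution $u=v-\lambda(\Sigma_S^{-1}q,0)$ in the definition of $U$ gives
$$g(Z+\nu,\lambda)=Z+\nu+\lambda\gamma-\Sigma_AV(Z+h).$$
It therefore suffices to bound $\bar v(1)$, where $\bar v(\tau)=\mathsf EV(Z+\tau h)$. By symmetry, $\bar v(0)=0$.

Let $B_\tau=\{l\in N:|g_0(Z+\tau h)_l|=\lambda\}$. By continuity, $V(Z+\tau'h)$ is supported in $S\cup B_\tau$ for all $\tau'$ near $\tau$. Subgradient monotonicity and $h_S=0$ then give, for almost every $\tau$,
$$\|\partial_\tau V(Z+\tau h)\|_2\le M\|h_{B_\tau}\|_2.$$
Integrating and taking expectations,
$$\|\bar v(\tau)\|_2\le M\|h\|_2\int_0^\tau\max_{l\in N}\Pr(l\in B_s)^{1/2}\,ds .\tag{18}$$

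Suppose $\|\bar v(s)\|_2\le c_1\lambda/(2M)$. Then, for $l\in N$,
$$|\mathsf Eg_0(Z+sh)_l|=|sh_l-(\Sigma_A\bar v(s))_l|\le(1-c_1/2)\lambda .$$
Gaussian concentration gives $\Pr(l\in B_s)\le2e^{-cn\lambda^2}\le2p^{-c}$.

Let $\tau_0$ be the largest $\tau\le1$ such that the supposition holds on $[0,\tau]$. By (18), $\|\bar v(\tau_0)\|_2\le C\lambda p^{-c}$. This is strictly less than $c_1\lambda/(2M)$ for large $p$. Continuity forces $\tau_0=1$, which proves the lemma. ∎

### C.5 Proofs of the corollaries

**Corollary 3.** The graph has at least $p/2$ edges. Choosing an edge for an induced matching rules out at most $2d^2$ edges. We can therefore choose an induced matching with $\lfloor p/(4d^2)\rfloor$ edges. It covers at most half of the nodes.

Let $\Sigma_0$ be block diagonal, with variance $1$ at each unmatched node and with variances $3$ and correlation $\sqrt{5/6}$ on each matched pair. Its values of $(a_i,b_i)$ are $(1,1)$ and $(1/2,3)$ respectively.

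Let $\mathrm{Adj}'$ be the adjacency matrix of the edges of $G$ outside the matching. Take the precision matrix $\Sigma_0^{-1}-\rho\,\mathrm{Adj}'$, where $\rho>0$ is a small constant depending on $d$. Then rescale the matched variables to have variance exactly $3$.

The resulting covariance has graph $G$, satisfies (A1), and differs from $\Sigma_0$ by $O(\rho)$ in operator norm, with a constant depending only on $d$. Every unmatched node has $a_i=\bar a=1$, and every matched node has $b_i=\bar b=3$. Hence (A4) holds, $t_i^2=3$, and $\chi=-1+O(\rho)$.

For nonadjacent $i,j$, we have $\gamma_{ij}=O(\rho)$ unless $j$ is matched to a neighbor of $i$. In that case $|\gamma_{ij}|=\sqrt{5/6}+O(\rho)$, so (A2) holds. Since the matching is induced, $i$ is then unmatched and $\gamma_{ji}=O(\rho)$.

For these exceptional pairs, the first bound in (3) gives $J_{ij}\ge u_{ji}^2/(a_jb_i)=6-O(\rho)$. For all other pairs, the second bound gives $J_{ij}\ge3-O(\rho)$. Thus $\chi^+=-1+O(\rho)<0$. Theorem 1 applies, after enlarging $M$ so that $1/M\le c_0$.

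**Corollary 4.** Assumptions (A1) and (A4) are immediate. Nonadjacent nodes lie in different blocks, so $\gamma_{ij}=0$. Thus (A2) holds, and (3) gives $\chi^+=\chi$. The maximum defining $\chi$ is attained by $\Omega(p)$ nodes, and constant block diagonals imply $|\Sigma_{jl}|\le b_j$. Apply Theorems 1 and 2(b).

**Corollary 5.** For (a), use the $p^{1-o(1)}$ nodes with $b_j=\bar b-o(1)$. They satisfy $|\Sigma_{jl}|\le\bar b=b_j+o(1)$ and $\chi_j=2a_j/(a_j+b_j)-o(1)\ge c$. Theorem 2(b) applies.

For (b), both tunings give $\chi=2r/(1+r)$. This value is attained up to $o(1)$ by the nodes with $a_j=\bar a-o(1)$, so Theorem 2(b) gives the lower bound. By (3),
$$1-\min_{ij}J_{ij}\le1-\frac{2(1-\bar\gamma)^2}{1+r}.$$
The right side is at most $\chi$ when $2(1-\bar\gamma)^2\ge1-r$. In that case Theorem 1 gives the matching upper bound. ∎
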